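# When the confidence level does not matter: exact CVaR reformulations of minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional value at risk (CVaR) tends to the worst-case loss as the confidence level tends to one. We ask whether the distribution on a given uncertainty set can be chosen so that the gap between the two does not depend on the decision. CVaR minimization then has exactly the minimax solutions, with no passage to the limit. Suppose that the worst-case scenario is a unique nondegenerate boundary point and that its dependence on the decision is an injective immersion. For real analytic data we construct one density of full support that makes the gap independent of the decision at all sufficiently high levels. Conversely, if the loss is analytic in the decision, a positive gap with this property forces the worst-case loss to be analytic. For linear losses this gives a complete classification. A convex body with the origin in its interior is the support of a density whose CVaR is proportional to the worst-case loss at all high levels if and only if its boundary is analytic and positively curved. For smooth data satisfying the same assumption on the worst-case scenario, any single sufficiently high level can be made exact. Sample CVaR then recovers the worst-case loss uniformly at the rate $N^{-1/2}$. In contrast, $N$ scenarios, however placed, leave an error of order at least $N^{-2/n}$ on an $n$-dimensional set of decisions.

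**Mathematics Subject Classification** 90C15 · 90C47 · 52A20 · 44A12

## 1 Introduction

Conditional value at risk connects stochastic and robust optimization. Let $g(x,y)$ be a continuous loss, let $X$ and $Y\subset\mathbb R^m$ be compact, and put $\bar g(x)=\max_{y\in Y}g(x,y)$. If the random vector $\xi$ has support $Y$, then as $\beta\to1$ the problem

$$\mathrm{MnCV}(\beta):\quad\min_{x\in X}\ \mathrm{CVaR}_\beta(g(x,\xi))$$

approaches the minimax problem

$$\mathrm{MnMx}:\quad\min_{x\in X}\ \bar g(x).$$

A CVaR constraint approximates in the same way the constraint of

$$\mathrm{MnCnMx}:\quad\min_{x\in X}\ h(x)\quad\text{s.t.}\quad\bar g(x)\le0 .$$

Anderson, Xu and Zhang [1] quantify these approximations through the gap

$$\Delta_\beta(x)=\bar g(x)-\mathrm{CVaR}_\beta(g(x,\xi)).$$

Their consistent tail condition requires, for all $x\in X$ and small $t>0$,

$$\Pr\big(\bar g(x)-g(x,\xi)<t\big)\ge Kt^\tau. \tag{1}$$

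It implies, for $\beta$ near 1,

$$\Delta_\beta(x)\le\frac{\tau}{1+\tau}\Big(\frac{1-\beta}{K}\Big)^{1/\tau}. \tag{2}$$

High levels are hard to handle with samples. They therefore propose lowering $\beta$ and adjusting the right-hand side of the constraint, and they bound the resulting error in the solution by quantities that vanish as $\beta\to1$. They also observe that, when the target is MnMx, the distribution on $Y$ is at our disposal.

This freedom suggests a question. A decision is affected only by the variation of $\Delta_\beta(x)$ with $x$. *Can the distribution be chosen so that there is no variation, for instance so that (1) and (2) are equalities for every $x$?* If so, the confidence level can be lowered without changing the solution at all.

The exact examples that we know from the literature rest on special structure. For linear losses and elliptical distributions, the choice of risk measure does not affect the efficient portfolios [2]. More generally, CVaR is a multiple of a fixed norm for pseudo-isotropic distributions [3, Example 3.4], but with bounded support that norm must be ellipsoidal. For an arbitrary distribution, $\mathrm{CVaR}_\beta(x^\top\xi)$ is the support function of a convex set known as a zonoid trimmed region [4] or metronoid [5]. Huang and Slomka [5] obtain polytopes and zonoids from measures with atoms. They also approximate any centered convex body within a factor $R\in(1,m]$, with a bound $\exp(1+(m-1)/(R-1))$ on $1/(1-\beta)$ that diverges as $R\to1$. Leading-order asymptotics of these sets as $\beta\to1$ are studied in [6], and asymptotic scaling laws for highly reliable decisions in [7, 8]. We seek identities on a prescribed support, with no symmetry and with nonlinear losses allowed.

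Our contributions are the following.

- For analytic data with a nondegenerate worst case (Assumption 1), one density makes (1) and (2) equalities for all decisions and all high levels (Theorem 1).
- If the loss is analytic in $x$, a positive gap that is independent of $x$ at all high levels forces $\bar g$ to be analytic (Theorem 2). For linear losses, we determine all convex bodies around the origin on which CVaR can be proportional to the worst-case loss at all high levels (Theorem 4).
- Under Assumption 1, smooth data suffice for one sufficiently high level (Theorem 3). With at least five decision dimensions, sample CVaR at that level has a better uniform convergence rate than any scenario approximation (Proposition 1).

Section 2 states the results on the gap. Section 3 applies them to the optimization problems, and Sect. 4 treats sampling. Proofs are collected in the Appendix.

## 2 A constant gap between CVaR and the supremum

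Let $X$ be a compact subset of an $n$-dimensional submanifold $\mathcal M$ of a Euclidean space, with $n\ge1$. The main cases are an open subset of $\mathbb R^n$ and a hypersurface of normalized decisions. "Analytic" always means real analytic.

**Assumption 1** The compact set $Y$ is the closure of its interior. The manifold $\mathcal M$ is $C^\infty$, and $g$ is $C^\infty$ near $\mathcal M\times Y$. Moreover:

(a) For each $x\in\mathcal M$, the function $g(x,\cdot)$ has a unique maximizer $y^*(x)$ on $Y$. It lies on $\partial Y$, and near it $Y$ is a domain with $C^\infty$ boundary.

(b) At $y^*(x)$ we have $\nabla_yg\ne0$, and the restriction of $g(x,\cdot)$ to $\partial Y$ has a negative definite Hessian.

(c) The map $y^*:\mathcal M\to\partial Y$ is an injective immersion.

We say that the *data are analytic* if $\mathcal M$, $g$ and the parts of $\partial Y$ in (a) are analytic. Conditions (a) and (b) make $y^*$ and $\bar g$ as regular as the data. Condition (c) says that different decisions have different worst cases, also to first order. It implies $n\le m-1$.

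**Theorem 1** (Exactness at all high levels) *Suppose that Assumption 1 holds with analytic data, and let $\tau>(m-1)/2$. There are a probability density on $Y$, positive on its interior, and constants $K,t_0>0$ such that*

$$\Pr\big(\bar g(x)-g(x,\xi)<t\big)=Kt^\tau\qquad(x\in X,\ 0\le t\le t_0).$$

*Consequently, for every $x\in X$ and every $\beta\in[1-Kt_0^\tau,1)$,*

$$\Delta_\beta(x)=\frac{\tau}{1+\tau}\Big(\frac{1-\beta}{K}\Big)^{1/\tau}. \tag{3}$$

The density solves an integral equation of Abel type. This equation has a unique formal power series solution, and the difficulty is to prove convergence. We use the analytic symbols of Boutet de Monvel and Krée [9], together with the Kuranishi change of variables and estimates on nested domains as in Sjöstrand [10]. The argument is an instance of the inversion of an elliptic analytic Fourier integral operator, and similar methods have been used for Bergman kernels [11]. We prove the case we need directly.

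In the following example a symmetry reveals a density with a constant gap.

*Example 1* Let $X=[1,2]$, $g(x,y)=y_2-xy_1$ and $Y=\{y:\frac14\le y_1\le2,\ -2\le y_2\le\log y_1\}$. Then $\bar g(x)=-1-\log x$. In the variables $a=xy_1$ and $b=y_2+\log x$, the upper boundary is $b=\log a$ and $\bar g-g=a-b-1$. Lebesgue measure becomes $da\,db/x$, so the uniform density gives $\Delta_\beta(x)\sim c\,(x(1-\beta))^{2/3}$. On the other hand $dy/y_1=da\,db/a$. The density proportional to $1/y_1$ therefore gives a gap independent of $x$ at all high levels.

The next result shows that the analyticity in Theorem 1 is not an artifact of the proof. It needs neither Assumption 1 nor a density.

**Theorem 2** (Necessity of analyticity) *Let $\xi$ have compact support $Y$, and let $O\subset\mathbb R^n$ be open. Suppose that each point of $O$ has a complex neighborhood $O'$ such that $g$ extends to a continuous function on $O'\times Y$, holomorphic in $x$. Suppose also that $\Delta_\beta(x)$ is independent of $x\in O$ for each $\beta\in[\beta_0,1)$, and that $\Delta_{\beta_0}>0$. Then $\bar g$ is analytic on $O$.*

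The proof deduces analyticity from exponentially good approximation, in the manner of Bernstein. Christ [12] has a converse of a similar flavor for Bergman kernels. The condition $\Delta_{\beta_0}>0$ is needed: if $Y$ is finite, CVaR equals $\bar g$ at all high levels, although $\bar g$ may have kinks.

The obstruction in Theorem 2 arises from letting the level vary. It disappears when the level is fixed.

**Theorem 3** (Exactness at one level) *Suppose that Assumption 1 holds, and let $\tau>(m-1)/2$. There are $K>0$ and $\beta_1<1$ with the following property. For each $\beta\in[\beta_1,1)$ there is a probability density on $Y$, depending on $\beta$ and positive on the interior of $Y$, for which (3) holds at that level for all $x\in X$.*

*Example 2* Condition (c) cannot simply be omitted from Theorems 1 and 3. Let $g(x,y)=xy$, $X=[1,2]$ and $Y=[0,1]$. Then (a) and (b) hold, but every density gives $\Delta_\beta(x)=x\Delta_\beta(1)$ with $\Delta_\beta(1)>0$.

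## 3 Exact reformulation of the optimization problems

### 3.1 Nonlinear losses

The adjusted problem of [1, Sect. 3.3] is

$$\mathrm{MnCnMx}(\beta):\quad\min_{x\in X}\ h(x)\quad\text{s.t.}\quad\mathrm{CVaR}_\beta(g(x,\xi))\le U_\beta,$$

where $U_\beta=\mathrm{CVaR}_\beta(g(x^*,\xi))$ and $x^*$ solves MnCnMx. Write $\Delta(\beta)$ for the right-hand side of (3). Substituting $\mathrm{CVaR}_\beta=\bar g-\Delta(\beta)$ gives the following.

**Corollary 1** *Take a density and a level for which (3) holds on $X$, as in Theorem 1 or 3.*

*(i) $\mathrm{MnCV}(\beta)$ and $\mathrm{MnMx}$ have the same optimal solutions.*

*(ii) For every $U$, the constraints $\bar g(x)\le U$ and $\mathrm{CVaR}_\beta(g(x,\xi))\le U-\Delta(\beta)$ define the same subset of $X$.*

*(iii) If $\bar g(x^*)=0$, then $\mathrm{MnCnMx}(\beta)$ and $\mathrm{MnCnMx}$ have the same feasible set and optimal solutions.*

No convexity, growth or Slater condition is involved. The same density serves for every objective $h$ and for every loss $g(x,y)+g_0(x)$.

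### 3.2 Linear losses

Now let $g(x,y)=x^\top y$ with $x\in\mathbb R^m$ and $m\ge2$. Let $Y$ be a convex body with the origin in its interior, so that $\bar g$ is its support function. By homogeneity, a constant gap on $\{\bar g=1\}$ means that

$$\mathrm{CVaR}_\beta(x^\top\xi)=c(\beta)\,\bar g(x)\qquad\text{for all }x\in\mathbb R^m. \tag{4}$$

With $c(\beta)>0$, this is necessary and sufficient for $\mathrm{MnCV}(\beta)$ and MnMx to have the same solutions on every compact $X$. For necessity, take for $X$ any two points of $\{\bar g=1\}$.

**Theorem 4** (Classification of uncertainty sets) *Let $Y\subset\mathbb R^m$, $m\ge2$, be a convex body with the origin in its interior.*

*(i) Some density with support $Y$ satisfies (4) for all $\beta$ sufficiently close to 1 if and only if $\partial Y$ is analytic with everywhere positive Gauss curvature.*

*(ii) If arbitrary distributions with support $Y$ are allowed, the additional bodies are exactly the polytopes.*

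*(iii) If $\partial Y$ is $C^\infty$ with positive Gauss curvature, then for each $\beta$ sufficiently close to 1 some density with support $Y$ satisfies (4) at that level, with $c(\beta)>0$.*

Huang and Slomka [5, Sect. 1.2] raise the possibility that every convex body is the metronoid of a finite measure. After a dilation, part (iii) establishes this for smooth positively curved bodies.

*Example 3* Suppose that (4) holds for every $\beta\in(0,1)$. Then the law of $x^\top\xi/\bar g(x)$ does not depend on $x\ne0$. Taking second moments shows that $\bar g^2$ is a quadratic form, so $Y$ is an ellipsoid. Thus the body $\{y:\sum_i(y_i^2+y_i^4)\le1\}$ admits (4) at all high levels, but not at all levels. After a small $C^\infty$ perturbation that destroys analyticity, each high level can still be made exact, but no one distribution works for all high levels.

## 4 Sample-based approximation

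Given independent samples $\xi^1,\dots,\xi^N$, the formula of Rockafellar and Uryasev [13] leads to the estimator

$$\mathrm{CVaR}^N_\beta(x)=\min_\eta\Big\{\eta+\frac1{(1-\beta)N}\sum_{j=1}^N\big(g(x,\xi^j)-\eta\big)_+\Big\}.$$

The scenario approach [14] uses $\max_jg(x,\xi^j)$ instead. Under (3) there is no need to raise $\beta$ with $N$.

**Proposition 1** *Suppose that Assumption 1 holds and that $X$ has positive $n$-dimensional volume. Fix a density and a level as in Theorem 1 or 3. There are $C,c>0$ such that, for every $N$,*

$$\mathbb E\sup_{x\in X}\big|\mathrm{CVaR}^N_\beta(x)+\Delta(\beta)-\bar g(x)\big|\le CN^{-1/2},$$

*whereas every choice of $y^1,\dots,y^N\in Y$ satisfies*

$$\sup_{x\in X}\big(\bar g(x)-\max_jg(x,y^j)\big)\ge cN^{-2/n}.$$

The first rate is the better one when $n\ge5$. This compares two ways of discretizing a known uncertainty set, and the constants depend on the problem.

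## 5 Conclusion

Under Assumption 1, the error made in replacing the worst case by CVaR can be reduced to a known constant by the choice of distribution. Smooth data allow this at one high level, and analytic data allow it at all high levels at once. For linear losses and densities on a convex body around the origin, an analytic positively curved boundary is exactly what the latter property requires.

These are existence results. The constructions use $\bar g$ and $y^*$, and we have not estimated how far below 1 the exact levels extend.

## Appendix

Throughout, $D(x,y)=\bar g(x)-g(x,y)$. The positive constants $c$ and $C$ may change from line to line.

### Preliminaries for Theorems 1 and 3

All coordinate changes below are smooth, and are analytic when the data are. Fix a relatively compact open neighborhood $W$ of $X$ in $\mathcal M$, and let $dv$ denote volume on $\mathcal M$.

*Boundary coordinates.* For $y\in Y$ near $y^*(x)$, let $y'$ be the nearest boundary point and $d$ the distance to it. By (b), $D(x,y)=D(x,y')+d\,e(x,y)$ with $e>0$. The Morse lemma with parameters gives $D(x,y')=|z|^2/2$ with $z\in\mathbb R^{m-1}$. Setting $s=de$, we obtain coordinates in which

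$$Y=\{s\ge0\},\qquad D=s+|z|^2/2. \tag{5}$$

Together with compactness and (c), this gives

$$D(x,y)\ge c|y-y^*(x)|^2,\qquad|y^*(x)-y^*(v)|\ge c|x-v| \tag{6}$$

for $x,v\in\overline W$ and $y\in Y$.

*Slices.* Let $\nu(v)$ be the inward unit normal at $y^*(v)$, and let $\Omega=\{\omega\in\mathbb R^m:|\omega|\le1/2\}$. Consider

$$y=y^*(v_0)+s_0(\nu(v_0)+\omega),\qquad\omega\in\Omega. \tag{7}$$

By (6), for small $|s_0|$ the function $D(\cdot,y)$ has a nondegenerate local minimizer $v$ near $v_0$. Let $s$ be the minimum value. At $s_0=0$ we have $(v,s)=(v_0,0)$ and

$$\partial s/\partial s_0=|\nabla_yg|\,(1+\nu^\top\omega)>0.$$

We may therefore use $(v,s)$ as parameters in place of $(v_0,s_0)$, and write the point (7) as $y_\omega(v,s)$. It lies in the interior of $Y$ for small $s>0$. For $x,v\in W$ and small $|s|$,

$$D(x,y_\omega(v,s))=s+B(x,v,s),\qquad B(v,v,s)=0,\qquad B\ge c|x-v|^2. \tag{8}$$

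The last inequality follows from nondegeneracy near $x=v$, and from (6) elsewhere. We suppress $\omega$ in $B$. All estimates are uniform in $\omega$.

*The Abel operator.* Locally, the Morse lemma gives $v=V(x,s,z)$, $z\in\mathbb R^n$, with

$$V(x,s,0)=x,\qquad B=|z|^2/2,\qquad dv=J(x,s,z)\,dz,\quad J>0.$$

Put $\gamma=\tau-n/2$, which is positive because $n\le m-1$. The image of the measure $s^{\gamma-1}\varphi(v,s)\,dv\,ds$ on $\{s>0\}$ under $s+B(x,v,s)$ has density $t^{\tau-1}\mathcal A\varphi(x,t)$ for small $t>0$, where

$$\mathcal A\varphi(x,t)=\int_{|w|^2<2}\Big(1-\frac{|w|^2}2\Big)^{\gamma-1}\big[\varphi(V,s)J\big]_{s=t(1-|w|^2/2),\ z=\sqrt t\,w}\,dw. \tag{9}$$

For smooth $\varphi$ this is smooth in $(x,\sqrt t)$ and even in $\sqrt t$. If $\varphi$ and the data are analytic, it is therefore analytic in $(x,t)$. Moreover, with constants $c_j>0$,

$$\varphi=s^j\varphi_j(v)+O(s^{j+1})\quad\Longrightarrow\quad\mathcal A\varphi=c_jJ(x,0,0)\varphi_j(x)\,t^j+O(t^{j+1}). \tag{10}$$

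*A background measure.* Let $\mu_0$ have density $d^{\tau-(m+1)/2}$ near $y^*(\overline W)$ and density 1 on the rest of the interior of $Y$. It is finite because $\tau>(m-1)/2$. Repeating the calculation (9) in the coordinates (5) shows that its image under $D(x,\cdot)$ has density $t^{\tau-1}p_0(x,t)$ near 0. The function $p_0$ has the regularity just described. Fix $\kappa>0$ so small that

$$p(x,t):=1-\kappa p_0(x,t)$$

is positive on $\overline W\times\{0\}$.

Our measures will have the form

$$\mu=\kappa\mu_0+\frac1{|\Omega|}\int_\Omega(y_\omega)_\#\big(f_\omega\,dv\,ds\big)\,d\omega, \tag{11}$$

where $f_\omega\ge0$ lives on small $s>0$ and $\#$ denotes the image measure. Any such $\mu$ has a density, because (7) is a diffeomorphism in $\omega$ when $s_0>0$. This density is positive on the interior of $Y$.

**Lemma 1** *If the data are analytic, there is a function $\varphi_\omega(v,s)$, analytic in $(v,s,\omega)$ near $X\times\{0\}\times\Omega$, such that $\mathcal A\varphi_\omega=p$ near that set.*

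**Proof** *Step 1: reduction to formal series.* By (10), an analytic germ solving the equation is unique, so local solutions fit together. It suffices to work in a chart near one point $x_0$ and near one value of $\omega$. We carry $\omega$ as a suppressed holomorphic parameter. We absorb the volume density into $\varphi$, so that $dv$ is Lebesgue measure.

Call a formal series $\psi(x,\lambda)=\sum_{j\ge0}\psi_j(x)\lambda^{-\tau-j}$ an *analytic symbol* if the $\psi_j$ are holomorphic on a common neighborhood of $x_0$, with $|\psi_j|\le C^{j+1}j!$ there. To an analytic germ $F=\sum_jF_j(x)t^j$ associate the analytic symbol

$$\widehat F=\sum_j\Gamma(\tau+j)F_j(x)\lambda^{-\tau-j}.$$

This is the termwise Laplace transform of $t^{\tau-1}F$, and it determines $F$. By the definition of $\mathcal A$,

$$\widehat{\mathcal A\varphi}=\int_{\mathbb R^n}\int_0^\infty e^{-\lambda(s+|z|^2/2)}s^{\gamma-1}\varphi(V,s)J\,ds\,dz, \tag{12}$$

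where the Taylor series of $\varphi(V,s)J$ in $(s,z)$ is integrated term by term. Here and below, each power of $\lambda$ receives finitely many contributions.

*Step 2: an ansatz.* Apply the Morse lemma to the first argument of $B$. This gives $x'=Z(v,s,z')$ with

$$Z(v,s,0)=v,\qquad B(x',v,s)=|z'|^2/2,\qquad dx'=J'dz'.$$

Write $\nabla^2$ for the Laplacian. For an analytic symbol $\psi$, define

$$b_k(v,s)=\sum_{j+l=k}\frac{(-\nabla_{z'}^2/2)^l}{l!}\big[J'\psi_j(Z)\big]_{z'=0},\qquad\mathcal S\psi=\sum_{k\ge0}\frac{b_k(v,s)\,s^k}{\Gamma(\gamma+k)}.$$

Cauchy's inequalities bound the $(j,l)$ term by $C^{k+1}j!\,(2l)!/l!$. Hence $|b_k|\le C^{k+1}k!$ on a fixed complex neighborhood of $(x_0,0)$, and $\mathcal S\psi$ is an analytic germ.

For $a>0$ and any power series $F(s)$, checking monomials gives

$$\int_0^\infty e^{-\lambda s}\frac{s^{a-1}}{\Gamma(a)}F(s)\,ds=\exp(-\lambda^{-1}\partial_s\partial_\rho)\big[F(s)(\lambda\rho)^{-a}\big]_{s=0,\rho=1}.$$

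The $z$-integral in (12) acts as $(2\pi/\lambda)^{n/2}\exp(\nabla_z^2/(2\lambda))$ at $z=0$. With $z'=\zeta/\sqrt\rho$, the definition of $b_k$ reads

$$\sum_kb_k(\lambda\rho)^{-\gamma-k}=(\lambda\rho)^{n/2}\exp\big(-\nabla_\zeta^2/(2\lambda)\big)\big[J'\psi(Z,\lambda\rho)\big]_{\zeta=0}.$$

Combining these three facts, we obtain

$$\widehat{\mathcal A\mathcal S\psi}=(2\pi)^{n/2}\exp\Big(\lambda^{-1}\big(\tfrac12\nabla_z^2-\tfrac12\nabla_\zeta^2-\partial_s\partial_\rho\big)\Big)\big[\rho^{n/2}JJ'\psi(Z,\lambda\rho)\big]. \tag{13}$$

Here $v=V(x,s,z)$ is substituted in $Z$ and $J'$, and the result is evaluated at $(z,\zeta,s,\rho)=(0,0,0,1)$.

*Step 3: a second expression for (13).* Fix a real $x$. Consider the real function of $(x',\rho,v,s)$ given near $(x,1,x,0)$ by

$$\Phi=\rho\big(s+B(x',v,s)\big)-\big(s+B(x,v,s)\big).$$

In the coordinates $(z,\zeta,s,\rho)$ we have

$$\Phi=(\rho-1)s+|\zeta|^2/2-|z|^2/2,$$

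and the volume element $dx'd\rho\,dv\,ds$ has density $\rho^{-n/2}JJ'$.

There is a second system of coordinates in which $\Phi$ is quadratic. Put $u=(x',\rho)$, $u_0=(x,1)$ and $E(u,v,s)=\rho(s+B(x',v,s))$. Then

$$\Phi=(u-u_0)\cdot\theta,\qquad\theta=\int_0^1\nabla_uE\big(u_0+r(u-u_0),v,s\big)\,dr.$$

At $u=u_0$ we have $\theta=(\nabla_xB,\,s+B)$, which vanishes at $(v,s)=(x,0)$. Its Jacobian in $(v,s)$ is invertible there. Indeed, (8) gives $\partial_v\nabla_xB=-\partial_x\nabla_xB$, which is negative definite, and the differential of $s+B$ is $ds$. Thus $(u,\theta)$ are analytic coordinates. In them the volume element has a positive density $I(x,u,\theta)$, analytic in all its arguments.

We use the following case of the stationary phase formula [15, Lemma 7.7.3]. Let $Q$ be a real symmetric matrix of order $2n+2$ with signature zero and $|\det Q|=1$, and let $a\in C_c^\infty$. Then, as $\Lambda\to\infty$,

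$$\Big(\frac\Lambda{2\pi}\Big)^{n+1}\int e^{i\Lambda w^\top Qw/2}a(w)\,dw\ \sim\ \exp\Big(-\frac{\partial^\top Q^{-1}\partial}{2i\Lambda}\Big)a(0).$$

Both quadratic expressions for $\Phi$ are of this type. Apply the formula in each system of coordinates to the integral of $e^{i\Lambda\Phi}\rho^{n-\tau-j}\psi_j(x')$, with a cutoff equal to 1 near the critical point. The two expansions agree. Replace $i\Lambda$ by $\lambda$, multiply by $\lambda^{-\tau-j}$ and sum over $j$. This turns (13) into

$$\widehat{\mathcal A\mathcal S\psi}=(2\pi)^{n/2}\sum_{j,l\ge0}\lambda^{-\tau-j-l}\,\frac{(-\partial_u\cdot\partial_\theta)^l}{l!}\big[I\rho^{n-\tau-j}\psi_j(x')\big]_{u=u_0,\theta=0}. \tag{14}$$

In (14), each factor $\lambda^{-1}$ costs at most one derivative of $\psi_j$. This is what will give convergence.

*Step 4: solving for $\psi$.* Divide (14) by $(2\pi)^{n/2}I(x,u_0,0)$. The equation $\widehat{\mathcal A\mathcal S\psi}=\widehat p$ becomes

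$$\psi_k=a_k-\sum_{l=1}^kP_{l,k-l}\,\psi_{k-l}, \tag{15}$$

where $\sum_ka_k\lambda^{-\tau-k}$ is an analytic symbol and $P_{l,j}$ is the operator in the $(j,l)$ term.

Let $\|\cdot\|_r$ be the supremum norm on the polydisc of radius $r$ about $x_0$, and fix a sufficiently small $R\le1/2$. Apply Cauchy's inequalities with radius $\delta$ in $u$ and a fixed radius in $\theta$. Since $|\rho|^{-j}\le e^{2\delta j}$ for $|\rho-1|\le\delta$, we obtain

$$\|P_{l,j}F\|_r\le C^l\,l!\,\delta^{-l}e^{2\delta j}\|F\|_{r+\delta}\qquad(l\ge1,\ r+\delta\le R).$$

Fix $k\ge1$. Iterating (15) writes $\psi_k$ as a sum of $2^k$ terms, one for each chain $0\le j_0<\dots<j_b=k$. Such a term is

$$\pm P_{l_b,j_{b-1}}\cdots P_{l_1,j_0}a_{j_0},\qquad l_i=j_i-j_{i-1}.$$

Use $\delta_i=Rl_i/(2k)$ for the $i$th factor. These radii sum to at most $R/2$, and the $i$th factor has norm at most $(Ck)^{l_i}$. Also $\|a_{j_0}\|_R\le C(Ck)^{j_0}$. Therefore $\|\psi_k\|_{R/2}\le C(Ck)^k$, and $\psi$ is an analytic symbol. It is real for real $x$, and $\varphi=\mathcal S\psi$ solves $\mathcal A\varphi=p$. □

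### Proof of Theorem 1

Take $\varphi_\omega$ from Lemma 1. By (10) it is positive on $X\times\{0\}\times\Omega$. Hence it is positive and bounded on $W_1\times[0,s_1]\times\Omega$ for some neighborhood $W_1$ of $X$ and some $s_1>0$. In (11), take $f_\omega=s^{\gamma-1}\varphi_\omega$ on $W_1\times(0,s_1)$ and zero elsewhere.

For $x\in X$ and small $t$, (8) shows that the set $\{s>0,\ s+B\le t\}$ is unaffected by this truncation. By compactness there is therefore $t_0>0$ such that, for every $x\in X$, the image of $\mu$ under $D(x,\cdot)$ has density

$$t^{\tau-1}(\kappa p_0+p)=t^{\tau-1}\qquad\text{on }(0,t_0).$$

Normalizing $\mu$ gives the first assertion, with $K=1/(\tau\mu(Y))$. For $\alpha\le Kt_0^\tau$, the $\alpha$-quantile of $D(x,\xi)$ is $(\alpha/K)^{1/\tau}$. Averaging over $\alpha\in(0,1-\beta)$ gives (3). □

### Proof of Theorem 2

We first prove a quantitative statement, which is also needed for Theorem 4.

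**Lemma 2** *Let $\mu$ be a finite measure. Let $k(x,y)$ be bounded, measurable in $y$, holomorphic in $x$ on a complex neighborhood of a real point $x_0$, and real for real $x$. Let $H$ be continuous near $x_0$, with $H(x)\ge k(x,\cdot)$ for real $x$. Suppose that, for $0<t<t_0$,*

$$G(t)=\mu\{y:H(x)-k(x,y)\le t\}$$

*is positive and independent of the real point $x$.*

*Then $H$ extends holomorphically to a neighborhood of $x_0$. Moreover, there are $a,\lambda_0>0$ and constants $c_\lambda$ such that, uniformly on a complex neighborhood of $x_0$,*

$$\frac1\lambda\log\int e^{\lambda k(x,y)}d\mu(y)=H(x)+c_\lambda+O(e^{-2a\lambda}),\qquad\lambda=2^j\lambda_0,\ j\ge0. \tag{16}$$

**Proof** Subtract a constant from $H$ and $k$ so that $H(x_0)=0$. Put

$$M(\lambda)=\int_{[0,t_0)}e^{-\lambda t}dG(t),\qquad F_\lambda(x)=\frac1{M(\lambda)}\int e^{\lambda k(x,y)}d\mu(y).$$

Here $dG$ includes any atom at 0. Since $M(\lambda)\ge G(t_0/2)e^{-\lambda t_0/2}$, we have for real $x$

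$$F_\lambda(x)=e^{\lambda H(x)}\big(1+O(e^{-\lambda t_0/2})\big). \tag{17}$$

On a real ball about $x_0$ where $|H|\le t_0/8$, it follows that

$$|F_{2\lambda}-F_\lambda^2|\le Ce^{-\lambda t_0/4}.$$

On a fixed complex neighborhood, the same difference is at most $Ce^{C\lambda}$.

Given a nonreal point $x+iw$ near $x_0$, apply the two-constants theorem on a half-disc of fixed radius in the complex line $\zeta\mapsto x+\zeta w/|w|$. The real diameter has harmonic measure $1-O(|w|)$ at $\zeta=i|w|$. Hence there are $a>0$ and a complex neighborhood of $x_0$, both independent of $\lambda$, on which

$$|F_{2\lambda}-F_\lambda^2|\le e^{-4a\lambda}\qquad\text{for all large }\lambda.$$

Choose a large $\lambda_0$. By (17) and continuity, there is a smaller complex ball about $x_0$ on which $|F_{\lambda_0}|\ge\frac12\ge2e^{-a\lambda_0}$. If $|F_\lambda|\ge2e^{-a\lambda}$ on this ball, then

$$|F_{2\lambda}/F_\lambda^2-1|\le\tfrac14e^{-2a\lambda},$$

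and so $|F_{2\lambda}|\ge\frac12|F_\lambda|^2\ge2e^{-2a\lambda}$. By induction these inequalities hold on the same ball for every $\lambda=2^j\lambda_0$.

The functions $\lambda^{-1}\log F_\lambda$, taken real at $x_0$, are therefore holomorphic on the ball. Consecutive ones differ by $O(e^{-2a\lambda})$. They converge uniformly at that rate, and by (17) their limit equals $H$ at real points. □

To prove the theorem, let $q_x$ be the left-continuous quantile function of $D(x,\xi)$. Since

$$(1-\beta)\Delta_\beta(x)=\int_0^{1-\beta}q_x(\alpha)\,d\alpha,$$

the function $q_x$ is independent of $x$ on $(0,1-\beta_0)$. Since $\Delta_{\beta_0}>0$, it takes a value $t_0>0$ there. Thus $\Pr(D(x,\xi)\le t)$ is independent of $x$ for $0<t<t_0$. It is positive because the support is $Y$. Now apply Lemma 2 with $k=g$ and $H=\bar g$. □

### Proof of Theorem 3

For small $\varepsilon>0$ and a function $f(v,s)$, define $Tf=(T_0f,T_1f)$ by

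$$T_if(x)=\iint\big(\varepsilon-s-B(x,v,s)\big)_+^i\,f(v,s)\,dv\,ds,$$

where $(\cdot)_+^0$ is the indicator of positivity. For a pair $r=(r_0,r_1)$ of functions of $x$, put

$$\|r\|_{j,t}=\|r_0\|_{C^j}+t^{-1}\|r_1\|_{C^j}.$$

**Lemma 3** *Let $k=n+6$ and let $X_1\subset W$ be compact. For all small $\varepsilon$ and every smooth pair $r$ supported in $X_1$, there is a continuous $f$ with*

$$Tf=r,\qquad\sup|f|\le C\varepsilon^{-1-n/2}\|r\|_{k,\varepsilon}.$$

*It is supported where $\varepsilon/2\le s\le\varepsilon$ and $\operatorname{dist}(v,X_1)\le C\sqrt\varepsilon$.*

**Proof** The functionals

$$\chi\mapsto\iint\chi(\sigma)(\sigma-|w|^2/2)_+^i\,dw\,d\sigma,\qquad i=0,1,$$

are positive multiples of $\int\chi(\sigma)\sigma^{i+n/2}d\sigma$. They are linearly independent on $C_c^\infty(1,2)$, so we can choose $\chi_0,\chi_1$ in that space dual to them. For $t\le\varepsilon/4$, define a layer of thickness $t$ by

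$$L_tr(v,s)=\frac{t^{-1-n/2}}{J(v,\varepsilon,0)}\sum_{l=0}^1\chi_l\Big(\frac{\varepsilon-s}t\Big)t^{-l}r_l(v).$$

The factor $J(v,\varepsilon,0)$ is determined by the Hessian of $B$, so it does not depend on the Morse chart. Changing variables gives

$$t^{-i}T_iL_tr(x)=\sum_l\iint\chi_l(\sigma)\Big(\sigma-\frac{|w|^2}2\Big)_+^i\Big[\frac{t^{-l}r_l(V)\,J(x,s,z)}{J(V,\varepsilon,0)}\Big]_{s=\varepsilon-t\sigma,\ z=\sqrt t\,w}dw\,d\sigma.$$

The integration is over a fixed bounded set. If the bracket is evaluated at $(s,z)=(\varepsilon,0)$ instead, the right-hand side equals $t^{-i}r_i(x)$. By the chain rule and the mean value theorem, the remainder $R_tr=r-TL_tr$ satisfies

$$\|R_tr\|_{j,t}\le C\|r\|_{j,t},\qquad\|R_tr\|_{j-1,t}\le C\sqrt t\,\|r\|_{j,t}\qquad(1\le j\le k). \tag{18}$$

By (8), its support lies within $C\sqrt t$ of the support of $r$.

Let $0<q\le1/4$ and $t_j=q^{j+1}\varepsilon$. Define $r^{(0)}=r$ and $r^{(j+1)}=R_{t_j}r^{(j)}$. The supports grow by $O(\sqrt\varepsilon)$ in total. Passing from $t_j$ to $t_{j+1}$ increases the norms by at most a factor $1/q$. For $j\ge k$, use the first bound in (18) for the first $j-k$ steps and the second bound for the last $k$ steps. This gives

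$$\|r^{(j)}\|_{0,t_j}\le C_q\,(Cq^{k/2-1})^j\|r\|_{k,\varepsilon},$$

where $C$ does not depend on $q$. After enlarging $C_q$, the bound also holds for $j<k$. Since $k=n+6$,

$$\sup|L_{t_j}r^{(j)}|\le C_q\,\varepsilon^{-1-n/2}(Cq)^j\|r\|_{k,\varepsilon}.$$

Fix $q$ with $Cq\le1/2$. The series $f=\sum_jL_{t_j}r^{(j)}$ converges uniformly, and $Tf=r-\lim_jr^{(j)}=r$. □

To prove the theorem, choose open sets $X\subset W_1\Subset W_2\Subset W$ and a small $s_1>0$. Start with

$$f^0_\omega=s^{\gamma-1}\frac{p(v,0)}{c_0J(v,0,0)}\qquad\text{on }W_2\times(0,s_1).$$

By (9) and (10), the image of $\kappa\mu_0+(y_\omega)_\#(f_\omega^0\,dv\,ds)$ under $D(x,\cdot)$ has density $t^{\tau-1}(1+O(\sqrt t))$, with the error measured in $C^k(W_1)$. We want to achieve, for $x\in X$,

$$\mu\{D<\varepsilon\}=\frac{\varepsilon^\tau}\tau,\qquad\int(\varepsilon-D)_+\,d\mu=\frac{\varepsilon^{\tau+1}}{\tau(\tau+1)}. \tag{19}$$

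For each $\omega$, let $r$ be the pair of required values minus actual values in (19), multiplied by a fixed cutoff supported in $W_1$ and equal to 1 on $X$. Then $\|r\|_{k,\varepsilon}=O(\varepsilon^{\tau+1/2})$. Lemma 3 provides a correction of size $O(\varepsilon^{\gamma-1/2})$, which by construction is continuous in $\omega$. On its support $f^0_\omega\ge c\varepsilon^{\gamma-1}$. So for small $\varepsilon$ the corrected $f_\omega$ is nonnegative, and the measure (11) satisfies (19).

The total masses are bounded by a constant $A$ independent of $\varepsilon$. Raise the total mass to $A$ by adding uniform mass on a fixed closed ball in the interior of $Y$. By (6), this leaves (19) unchanged for small $\varepsilon$. After normalization, with $K=1/(\tau A)$,

$$\Pr(D<\varepsilon)=K\varepsilon^\tau,\qquad\mathbb E[D\mid D<\varepsilon]=\frac{\tau\varepsilon}{\tau+1}.$$

Taking $\varepsilon=((1-\beta)/K)^{1/\tau}$ proves (3). □

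### Proof of Theorem 4

*Sufficiency.* Suppose that $\partial Y$ is smooth, or analytic, with positive Gauss curvature. The Gauss map is then a diffeomorphism of the same class. So $\mathcal M=X=\{\bar g=1\}$ is a smooth, or analytic, hypersurface, and $y^*=\nabla\bar g$ maps it diffeomorphically onto $\partial Y$. Positive curvature gives (b), so Assumption 1 holds. Theorems 1 and 3 and homogeneity give (4) with $c(\beta)=1-\Delta(\beta)$. This proves (iii) and the "if" part of (i).

If $Y$ is a polytope, spread half the mass uniformly and divide the rest equally among the vertices. Then (4) holds with $c(\beta)=1$ at all high levels.

*Necessity.* Let a distribution with support $Y$ satisfy (4) on $[\beta_0,1)$. Clearly $c(\beta_0)\le1$.

If $c(\beta_0)=1$, every supporting hyperplane has probability at least $1-\beta_0$. Every exposed point is then an atom of at least that mass, so there are finitely many. A convex body is the closed convex hull of its exposed points. Hence $Y$ is a polytope, and the distribution has no density.

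Suppose that $c(\beta_0)<1$. As in the proof of Theorem 2, the law of $1-x^\top\xi/\bar g(x)$ on some interval $[0,t_0)$ is independent of $x\neq0$. Fix $x_0$ with $\bar g(x_0)=1$, and let $\mu$ be the restriction of the distribution to $\{x_0^\top y\ge1/2\}$. After decreasing $t_0$, Lemma 2 applies with $k=\log(x^\top y)$ and $H=\log\bar g$. Hence $\bar g$ is analytic away from the origin.

It remains to prove nondegeneracy. Take $w\ne0$ with $w^\top\nabla\bar g(x_0)=0$, and put $R(y)=w^\top y/x_0^\top y$. Let $\mathbb E_\lambda$ denote expectation under the probability measure proportional to $(x_0^\top y)^\lambda d\mu$. By Cauchy's inequalities we may differentiate (16) in the direction $w$ at $x_0$. The first and second derivatives give

$$\mathbb E_\lambda R=O(e^{-2a\lambda}),\qquad\partial_w^2\bar g(x_0)=(\lambda-1)\mathbb E_\lambda R^2-\lambda(\mathbb E_\lambda R)^2+O(e^{-2a\lambda}).$$

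Some closed ball in $Y$ has $x_0^\top y>\max(e^{-a},1/2)$ and $w^\top y\ne0$ throughout. It has positive probability, and $\int(x_0^\top y)^\lambda d\mu\le1$. Thus $\mathbb E_\lambda R^2\ge ce^{-a\lambda}$. Taking $\lambda$ large shows that $\partial_w^2\bar g(x_0)>0$.

The Hessian of $\bar g$ therefore has rank $m-1$ away from the origin. It follows that $\nabla\bar g$ is an injective analytic immersion of the unit sphere onto $\partial Y$, with the Gauss map as its inverse. So $\partial Y$ is analytic with positive Gauss curvature. This completes (i) and (ii). □

### Proof of Proposition 1

Both the true and the sample minimizations over $\eta$ can be restricted to $|\eta|\le\max_{X\times Y}|g|$. By (3), the first error is at most $(1-\beta)^{-1}$ times the largest difference between sample mean and expectation over the functions $(g(x,\cdot)-\eta)_+$. These functions are uniformly bounded and Lipschitz in the finite-dimensional parameter $(x,\eta)$. Their bracketing numbers grow polynomially, so the expected largest difference is $O(N^{-1/2})$ [16, Example 19.7 and Corollary 19.35].

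Let $t$ be the second error. The $N$ sets $\{x\in X:D(x,y^j)\le t\}$ cover $X$. By (6), each has diameter at most $C\sqrt t$. Comparing volumes gives $Nt^{n/2}\ge c$. □
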